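\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FL}{\mathcal{F}^L}
\newcommand{\FR}{\mathcal{F}^R}
\newcommand{\Ric}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Decentralized Linear-Quadratic Control with Risk Constraint and Partial Observation: A Short Proof of the Fixed-Multiplier Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jia and Ni studied a variance-constrained linear-quadratic problem in which a local controller filters noisy measurements and forwards its estimate to a remote controller over a lossy link. This paper gives a short proof of their two main theorems, both of which concern a fixed Lagrange multiplier. On a finite horizon, with positive semi-definite weights, one identity gives the optimal controllers and one deterministic perturbation gives the necessary condition for unique solvability. Two of their three solvability conditions turn out to be redundant, and their formula for the optimal cost is corrected. On an infinite horizon, under their definiteness, observability, detectability and stabilizability assumptions, the coupled Riccati equations reduce to three ordinary ones, and an eigenvector test decides whether the state can be kept bounded in mean square. The noises are independent and square-integrable. They need not be Gaussian when packet losses are observed.
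\end{abstract}

\section{Introduction}

A networked control system with a small expected cost can still have a widely fluctuating state, so it is often useful to limit some measure of risk as well. Exponential criteria \citep{Jacobson73}, conditional value-at-risk \citep{Rockafellar00} and predictive variance \citep{Tsiamis25} all serve this purpose. Penalizing the ordinary variance of the state leads to mean-field linear-quadratic (LQ) control \citep{Yong13}.

Without a risk term, LQ control by local and remote controllers over an unreliable uplink is well understood when the local state is observed exactly. \citet{Asghari19} solve the finite-horizon problem by dynamic programming on common-information beliefs, and \citet{Liang18} use the maximum principle. The simplest treatment we know is that of \citet{Afshari20}, who use orthogonal projection and completion of squares. For the infinite horizon, \citet{Ouyang18} find the critical loss probability through an auxiliary Markov jump linear system.

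\citet{Jia23} add noisy local measurements and a constraint on the cumulative state variance. For a fixed multiplier, their Theorem~2 characterizes unique solvability on a finite horizon and gives the optimal controllers and cost. Their Theorem~3 characterizes mean-square boundedness on an infinite horizon and gives the optimal stationary controllers. We reprove these results as Theorems~\ref{thm:finite} and~\ref{thm:infinite}. The argument is simpler in three respects.

\begin{itemize}
\item[(1)] The finite-horizon proof of \citet{Jia23} derives costate equations, solves them by induction, uses the solution in a second induction for necessity, and ends with a verification argument. We need no costates. Their three Riccati sequences can be replaced by three ordered ones, the smallest of which belongs to the noise-free regulator. Only this regulator has to be tested, and one deterministic perturbation does so. In particular, unique solvability does not depend on the multiplier, the channel or the sensor.

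\item[(2)] Our verification step follows the method of \citet{Afshari20}. They treat exact local observation, positive definite control weights and no risk term, and they allow several local controllers, which we do not. Their proof follows both the remote estimate and its error through each channel outcome. We write the value so that only the error has to be followed. The channel then enters through a single equality, and the same computation covers the filter and the mean-field term.

\item[(3)] On the infinite horizon we need no limit of finite-horizon solutions, no auxiliary noise-free system and no jump-system theory. The coupled equation is an ordinary Riccati equation for the pair $(\sqrt pA,B^L)$, where $p$ is the loss probability. Necessity follows from a scalar recursion that holds for all admissible controls, linear or not. The resulting threshold is the one that \citet{Ouyang18} found for exact local observation.
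\end{itemize}

We also use three familiar devices: subtracting the uncontrolled state, as in proofs of the separation theorem \citep{Wonham68}; treating the mean separately, as in mean-field LQ theory \citep{Yong13,Sun15}; and the monotonicity of the Riccati map. The finite-horizon proof quotes no control-theoretic result. The infinite-horizon proof quotes only textbook facts about a single controller.

One assertion of \citet{Jia23} is false as printed, namely the additive constant in the finite-horizon optimal cost. We prove the correct formula, compare the two in Remark~\ref{rem:cost}, and give a counterexample to the printed one.

Sections 2 and 3 set up the model and its Lagrangian. Section 4 contains all the proofs. Section 5 has two small examples, and Section 6 is a summary.

\textit{\textbf{Notations:}}
A prime denotes transposition, $\rho(\cdot)$ is the spectral radius, and $x_{a:b}=(x_a,\dots,x_b)$. A square matrix is stable if its spectral radius is less than $1$. Symmetric matrices are compared in the semi-definite order. For a random vector $a$ and a symmetric, possibly indefinite, matrix $H$, we write $\|a\|_H^2=\E[a'Ha]$. Random vectors that agree almost surely are identified.

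\section{Problem Formulation}

The plant and the two observations are
\begin{equation}\label{system}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k^L=Cx_k+v_k,\qquad y_k^R=\eta_kz_k .
\end{equation}
Here $B=[B^L\;B^R]$, and $u_k$ stacks the local control $u_k^L$ on the remote control $u_k^R$. The variables $x_0,\omega_k,v_k,\eta_k$ $(k\ge0)$ are mutually independent and square-integrable. The initial state has mean $\bar x_0$ and covariance $\Sigma_{init}$. The noises $\omega_k$ and $v_k$ have mean zero and covariances $Q_\omega$ and $Q_v$. The packet is lost ($\eta_k=0$) with probability $p\in[0,1]$, and is delivered ($\eta_k=1$) otherwise. \citet{Jia23} take $x_0,\omega_k,v_k$ Gaussian; we call this the Gaussian case.

The information and the state estimates of the two controllers are
\[
\FL_k=\sigma(y^L_{0:k},\eta_{0:k}),\quad z_k=\E[x_k\mid\FL_k],\qquad
\FR_k=\sigma(y^R_{0:k},\eta_{0:k}),\quad r_k=\E[x_k\mid\FR_k].
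\]
Thus $\FR_k\subset\FL_k$, and $z_k,r_k$ are the estimates $\hat x^L_{k|k},\hat x^R_{k|k}$ of \citet{Jia23}. Their remote estimator uses $\eta_k$, although they do not list it among the generators of the $\sigma$-algebras. Remark~\ref{rem:eta} shows that this makes no difference in the Gaussian case.

A control is admissible, written $u\in\mathcal U_{ad}$, if for each $k$ the vector $u_k$ is square-integrable, $u_k^L$ is $\FL_k$-measurable and $u_k^R$ is $\FR_k$-measurable. Let $Q$, $G$ and $R=\mathrm{diag}(R^L,R^R)$ be positive semi-definite, and define the cost and the risk by
\[
J(u)=\sum_{k=0}^N\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_{N+1}\|_G^2,\qquad
J_R(u)=\sum_{k=0}^{N+1}\|x_k-\E x_k\|_Q^2 .
\]

\textbf{Problem (CLQ).} Minimize $J(u)$ over $u\in\mathcal U_{ad}$ subject to $J_R(u)\le\epsilon$.

\section{Lagrangian Duality}

Fix $\mu\ge0$. Up to the constant $-\mu\epsilon$, the Lagrangian of Problem (CLQ) is $J_\mu=J+\mu J_R$. With $Q_\mu=(1+\mu)Q$ and $G_\mu=G+\mu Q$, it reads
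\begin{equation}\label{cost}
J_\mu(u)=\sum_{k=0}^N\ell_k+\|x_{N+1}\|_{G_\mu}^2-\mu\|\E x_{N+1}\|_Q^2,\qquad
\ell_k=\|x_k\|_{Q_\mu}^2-\mu\|\E x_k\|_Q^2+\|u_k\|_R^2 .
\end{equation}
A minimizer of $J_\mu$ that satisfies $J_R\le\epsilon$ and $\mu(J_R-\epsilon)=0$ solves Problem (CLQ). This motivates the following problem. The choice of $\mu$ is not discussed here.

\textbf{Problem (FLQ).} Minimize $J_\mu(u)$ over $u\in\mathcal U_{ad}$.

\section{Optimal Risk-Constrained Control}

\subsection{Finite-Horizon case}

Split any square-integrable vector $a_k$ with time index $k$ into three parts,
\[
\bar a_k=\E a_k,\qquad \check a_k=\E[a_k\mid\FR_k]-\E a_k,\qquad \tilde a_k=a_k-\E[a_k\mid\FR_k].
\]
The splitting commutes with multiplication by constant matrices, and entries of different parts are orthogonal in $L^2$. The parts of $z_k$ are $\E r_k$, $r_k-\E r_k$ and $z_k-r_k$. Admissibility gives $\tilde u_k^R=0$, so the local prediction $\xi_k=Az_k+Bu_k$ has parts
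\begin{equation}\label{parts}
\bar\xi_k=A\bar z_k+B\bar u_k,\qquad \check\xi_k=A\check z_k+B\check u_k,\qquad \tilde\xi_k=A\tilde z_k+B^L\tilde u_k^L .
\end{equation}
Put $\xi_{-1}=\bar x_0$, and let $\FL_{-1}$ and $\FR_{-1}$ be trivial. Define
\[
\nu_k=z_k-\xi_{k-1},\qquad \Sigma_k=\cov(x_k-z_k),\qquad D_k=\cov(\nu_k).
\]

\begin{lemma}\label{lem:est}
The matrices $\Sigma_k$ and $D_k$ are the same for all admissible controls, with
\begin{equation}\label{D}
D_0=\Sigma_{init}-\Sigma_0,\qquad D_{k+1}=A\Sigma_kA'+Q_\omega-\Sigma_{k+1}.
\end{equation}
For $k\ge-1$ we have $\E[\nu_{k+1}\mid\FL_k]=0$, the variable $\eta_{k+1}$ is independent of $(\FL_k,\nu_{k+1})$, and
\begin{equation}\label{channel}
r_{k+1}=\eta_{k+1}z_{k+1}+(1-\eta_{k+1})\E[\xi_k\mid\FR_k],\quad\text{that is,}\quad
\tilde z_{k+1}=(1-\eta_{k+1})(\tilde\xi_k+\nu_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_k^\circ$ and $y_k^\circ$ be the state and the local observation for $u=0$. The difference $x_k-x_k^\circ$ is a linear function of $u_{0:k-1}$, so it is $\FL_{k-1}$-measurable. Since $y_k^L-y_k^\circ=C(x_k-x_k^\circ)$, induction gives $\FL_k=\sigma(y^\circ_{0:k},\eta_{0:k})$. Therefore
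\[
x_k-z_k=x_k^\circ-\E[x_k^\circ\mid y^\circ_{0:k}].
\]
Hence $\Sigma_k$ does not depend on $u$. Also $z_{k+1}$ is a function of $x_0$, the noises and $\eta_{0:k}$, which gives the independence claim.

Next, $\E[z_{k+1}\mid\FL_k]=\E[x_{k+1}\mid\FL_k]=\xi_k$, so $\E[\nu_{k+1}\mid\FL_k]=0$. All sums in
\[
x_0-\bar x_0=\nu_0+(x_0-z_0),\qquad A(x_k-z_k)+\omega_k=\nu_{k+1}+(x_{k+1}-z_{k+1})
\]
have orthogonal summands, and \eqref{D} follows.

Finally, $r_{k+1}=\E[z_{k+1}\mid\FR_{k+1}]$. On $\{\eta_{k+1}=1\}$ the vector $z_{k+1}$ is received, so $r_{k+1}=z_{k+1}$. On $\{\eta_{k+1}=0\}$ the $\sigma$-algebras $\FR_{k+1}$ and $\FR_k$ coincide. This event is independent of $(\FR_k,z_{k+1})$, so on it $r_{k+1}=\E[z_{k+1}\mid\FR_k]=\E[\xi_k\mid\FR_k]$.
\end{proof}

In the Gaussian case, $z_k$ and $\Sigma_k$ are computed by the Kalman filter.

For any data $(A,B,Q,R)$ and any symmetric $H$ with $T=B'HB+R>0$, let
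\[
\Ric(H;A,B,Q,R)=Q+A'HA-A'HB\,T^{-1}B'HA .
\]
With $\Gamma=T^{-1}B'HA$, expanding both sides shows that
\begin{equation}\label{square}
x'Qx+u'Ru+(Ax+Bu)'H(Ax+Bu)=x'\Ric(H;A,B,Q,R)x+(u+\Gamma x)'T(u+\Gamma x).
\end{equation}
In particular, $x'\Ric x$ is the minimum of the left side over $u$. We use one Riccati recursion for each part in \eqref{parts}:
\begin{equation}\label{riccati}
\begin{aligned}
P_k&=\Ric(P_{k+1};A,B,Q,R), & P_{N+1}&=G, & M_k&=B'P_{k+1}B+R,\\
Z_k&=\Ric(Z_{k+1};A,B,Q_\mu,R), & Z_{N+1}&=G_\mu, & \Upsilon_k&=B'Z_{k+1}B+R,\\
X_k&=\Ric(\Theta_{k+1};A,B^L,Q_\mu,R^L),\quad & X_{N+1}&=G_\mu,\quad & \Lambda_k&=(B^L)'\Theta_{k+1}B^L+R^L,
\end{aligned}
\end{equation}
where $\Theta_k=(1-p)Z_k+pX_k$. Each recursion runs backward for as long as the matrix in the last column is defined and positive definite. The gains are given by
\begin{equation}\label{gains}
K_k=\Upsilon_k^{-1}B'Z_{k+1}A,\qquad K_k+\bar K_k=M_k^{-1}B'P_{k+1}A,\qquad L_k=(B^L)'\Theta_{k+1}A .
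\end{equation}
These are equations (20)--(23) of \citet{Jia23}, whose matrix $S_k$ is $P_k-Z_k$.

By orthogonality, the following quadratic form has two expressions:
\begin{align}
\Phi(a_k;P,Z,X)&=\|\bar a_k\|_P^2+\|\check a_k\|_Z^2+\|\tilde a_k\|_X^2\label{form1}\\
&=\|a_k\|_Z^2+\|\bar a_k\|_{P-Z}^2+\|\tilde a_k\|_{X-Z}^2 .\label{form2}
\end{align}
We use the first for the control and the second for the channel. Let $V_k=\Phi(z_k;P_k,Z_k,X_k)$.

\begin{lemma}\label{lem:id}
Suppose $M_k,\Upsilon_k,\Lambda_k>0$ for $0\le k\le N$. For every admissible control we have $V_0=\bar x_0'P_0\bar x_0+\tr(\Theta_0D_0)$ and, for $0\le k\le N$,
\begin{equation}\label{identity}
\ell_k+V_{k+1}-V_k=\tr(Q_\mu\Sigma_k+\Theta_{k+1}D_{k+1})+\Delta_k,
\end{equation}
where
\[
\Delta_k=\|\bar u_k+(K_k+\bar K_k)\bar z_k\|_{M_k}^2+\|\check u_k+K_k\check z_k\|_{\Upsilon_k}^2+\|\tilde u_k^L+\Lambda_k^{-1}L_k\tilde z_k\|_{\Lambda_k}^2 .
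\]
\end{lemma}

\begin{proof}
Let $k\ge-1$, and omit the index $k+1$ on $P,Z,X,\Theta,D,\nu$. By Lemma~\ref{lem:est}, $\nu$ is orthogonal to $\xi_k$ and $\tilde\xi_k$. Since $p(X-Z)=\Theta-Z$, equations \eqref{form2} and \eqref{channel} give
\[
V_{k+1}=\|\xi_k+\nu\|_Z^2+\|\bar\xi_k\|_{P-Z}^2+p\|\tilde\xi_k+\nu\|_{X-Z}^2=\Phi(\xi_k;P,Z,\Theta)+\tr(\Theta D).
\]
For $k=-1$ this is the formula for $V_0$. For $k\ge0$, orthogonality of $x_k-z_k$ and $z_k$ gives
\begin{equation}\label{stage}
\ell_k=\tr(Q_\mu\Sigma_k)+\Phi(z_k;Q,Q_\mu,Q_\mu)+\Phi(u_k;R,R,R).
\end{equation}
Add the two displays and expand each $\Phi$ by \eqref{form1}. In view of \eqref{parts}, we obtain the two traces and three expected copies of the left side of \eqref{square}. They are evaluated at $(\bar z_k,\bar u_k)$, $(\check z_k,\check u_k)$ and $(\tilde z_k,\tilde u_k^L)$, with the data of the three rows of \eqref{riccati}. By \eqref{square}, they sum to $V_k+\Delta_k$.
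\end{proof}

\begin{theorem}\label{thm:finite}
For the model of Section 2 and any fixed $\mu\ge0$, the following are equivalent:
\begin{itemize}
\item[(a)] Problem (FLQ) has a unique solution;
\item[(b)] $M_k>0$ for $k=N,\dots,0$;
\item[(c)] $M_k>0$, $\Upsilon_k>0$ and $\Lambda_k>0$ for $k=N,\dots,0$.
\end{itemize}
When they hold, the solution is
\begin{equation}\label{control}
\begin{bmatrix}u_k^L\\u_k^R\end{bmatrix}
=-K_kr_k-\bar K_k\E r_k-\begin{bmatrix}\Lambda_k^{-1}L_k(z_k-r_k)\\0\end{bmatrix},
\end{equation}
and the optimal cost is
\begin{equation}\label{value}
J_\mu^*=\bar x_0'P_0\bar x_0+\sum_{k=0}^{N+1}\tr(\Theta_kD_k)+\sum_{k=0}^N\tr(Q_\mu\Sigma_k)+\tr(G_\mu\Sigma_{N+1}).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Necessity, (a)$\Rightarrow$(b).} Suppose (b) fails, and let $j$ be the largest index at which it does. Then $P_{j+1}\ge0$, so $M_j\ge0$ is singular. Consider the deterministic system $\delta_{k+1}=A\delta_k+Bd_k$, $\delta_0=0$, with
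\[
d_k=0\ \ (k<j),\qquad 0\ne d_j\in\ker M_j,\qquad d_k=-M_k^{-1}B'P_{k+1}A\delta_k\ \ (k>j).
\]
By \eqref{square},
\[
\sum_{k=0}^N(\delta_k'Q\delta_k+d_k'Rd_k)+\delta_{N+1}'G\delta_{N+1}=d_j'Rd_j+\delta_{j+1}'P_{j+1}\delta_{j+1}=d_j'M_jd_j=0 .
\]
Hence $Q\delta_k=0$ and $Rd_k=0$ for $k\le N$, and $G\delta_{N+1}=0$.

Now add $d$ to any admissible $u$. This shifts $x_k$, $y_k^L$, $z_k$ and $y_k^R$ by $\delta_k$, $C\delta_k$, $\delta_k$ and $\eta_k\delta_k$. Neither filtration changes, so $u+d$ is admissible. The cost $J$ is unchanged because the weights annihilate the shift, and $J_R$ is unchanged because the shift is deterministic. So no minimizer is unique.

\textbf{Comparison, (b)$\Rightarrow$(c).} We show by backward induction that $P_k\le Z_k\le X_k$. This is clear for $k=N+1$. If it holds at $k+1$, then $P_{k+1}\le Z_{k+1}\le\Theta_{k+1}$. So $\Upsilon_k\ge M_k>0$, and $\Lambda_k$ dominates the upper left block of $\Upsilon_k$, whence $\Lambda_k>0$. Now read $x'P_kx$, $x'Z_kx$ and $x'X_kx$ as minima over $u$. From the first to the second, the objective does not decrease. From the second to the third, it again does not decrease, and the constraint $u^R=0$ is added. Thus $P_k\le Z_k\le X_k$.

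\textbf{Sufficiency, (c)$\Rightarrow$(a).} As in \eqref{stage}, the terminal cost in \eqref{cost} equals $\tr(G_\mu\Sigma_{N+1})+V_{N+1}$. Summing \eqref{identity} therefore gives
\[
J_\mu(u)=J_\mu^*+\sum_{k=0}^N\Delta_k ,
\]
where the number $J_\mu^*$ in \eqref{value} does not depend on $u$, by Lemma~\ref{lem:est}. Each $\Delta_k$ is nonnegative. It vanishes exactly when the two sides of \eqref{control} have the same three parts, that is, when \eqref{control} holds. Since $z_k$ and $r_k$ are determined once $u_{0:k-1}$ has been chosen, \eqref{control} defines exactly one control, and this control is admissible.
\end{proof}

\begin{remark}\label{rem:cost}
The equivalence of (a) and (c), together with \eqref{control}, is exactly as stated in Theorem~2 of \citet{Jia23}. In their cost formula (44)--(45), the first term equals $V_0$. With the Kalman gain $W=W_{k+1}$ and $\Pi=A\Sigma_kA'+Q_\omega$, one has $D_{k+1}=WC\Pi=W(C\Pi C'+Q_v)W'$. So the first five terms of their constant $C_k$ add up to $\tr(\Theta_{k+1}D_{k+1})$, once the missing transposes on $W$ are restored. Their sixth term $\tr(Q_\omega\Sigma_k)$ should be $\tr(Q_\mu\Sigma_k)$, and the terminal term $\tr(G_\mu\Sigma_{N+1})$ must be added. With these changes their formula is \eqref{value}.
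\end{remark}

\subsection{Infinite-Horizon case}

Call an admissible control $u=(u_k)_{k\ge0}$ \emph{stabilizing} if it keeps the state bounded in mean square, that is, $\sup_k\E[x_k'x_k]<\infty$.

\textbf{Problem (FLQ$_\infty$).} Minimize $J_\mu^\infty(u)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\ell_k$ over stabilizing controls.

We keep Assumptions 2--4 of \citet{Jia23}. Their observability condition concerns the two weights $Q$ and $Q_\mu=(1+\mu)Q$, and it is the same condition for both.

\begin{assumption}\label{ass}
$R>0$, $(A,Q^{1/2})$ is observable, $(A,C)$ is detectable, and $(A,Q_\omega)$ is stabilizable.
\end{assumption}

The stationary form of \eqref{riccati} is
\begin{equation}\label{are}
\begin{gathered}
P=\Ric(P;A,B,Q,R),\qquad Z=\Ric(Z;A,B,Q_\mu,R),\\
X=\Ric(\Theta;A,B^L,Q_\mu,R^L),\qquad \Theta=(1-p)Z+pX .
\end{gathered}
\end{equation}
As before, $P$ is the matrix $Z+S$ of \citet{Jia23}. Define $M,\Upsilon,\Lambda,K,\bar K,L$ by dropping the time indices in \eqref{riccati} and \eqref{gains}, and put $F=A-B^L\Lambda^{-1}L$. We use two textbook facts, valid for arbitrary data $(A,B,Q,R)$; see \citet{Kucera72} and \citet{Lancaster95}.

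\begin{itemize}
\item[(F1)] (Hautus test.) The pair $(A,B)$ fails to be stabilizable if and only if there are $\lambda\in\mathbb C$ with $|\lambda|\ge1$ and a complex row vector $q\ne0$ with $qA=\lambda q$ and $qB=0$.
\item[(F2)] Let $R>0$ and $Q\ge0$, with $(A,Q^{1/2})$ observable. The equation $H=\Ric(H;A,B,Q,R)$ has a solution $H\ge0$ if and only if $(A,B)$ is stabilizable. Such a solution is unique and positive definite, and $A-B(B'HB+R)^{-1}B'HA$ is stable.
\end{itemize}

\begin{theorem}\label{thm:infinite}
Under Assumption~\ref{ass}, for any fixed $\mu\ge0$, the following are equivalent:
\begin{itemize}
\item[(a)] a stabilizing control exists;
\item[(b)] $(A,B)$ and $(\sqrt pA,B^L)$ are stabilizable;
\item[(c)] equations \eqref{are} have a solution with $Z>0$, $P>0$, $\Theta>0$ and $\sqrt p\,\rho(F)<1$.
\end{itemize}
When they hold, the control \eqref{control} with the constant matrices $K,\bar K,\Lambda,L$ is stabilizing and solves Problem (FLQ$_\infty$).
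\end{theorem}

\begin{proof}
\textbf{Necessity, (a)$\Rightarrow$(b).} Suppose (b) fails, and let $u$ be admissible. By (F1), there is $q\ne0$ with $qA=\lambda q$ such that either $qB=0$ and $|\lambda|\ge1$, or $qB^L=0$ and $p|\lambda|^2\ge1$. In both cases $|\lambda|\ge1$. Since $(A,Q_\omega)$ is stabilizable, $qQ_\omega\ne0$, and so $s=\E|q\omega_k|^2>0$.

In the first case $qx_{k+1}=\lambda qx_k+q\omega_k$, so $\E|qx_k|^2\ge ks$. In the second case, let $e_k=q(x_k-r_k)$. On $\{\eta_{k+1}=0\}$, equation \eqref{channel} gives
\[
x_{k+1}-r_{k+1}=A(x_k-r_k)+B^L\tilde u_k^L+\omega_k ,
\]
and hence $e_{k+1}=\lambda e_k+q\omega_k$. As $e_k$, $\omega_k$ and $\eta_{k+1}$ are independent,
\[
\E|e_{k+1}|^2\ge p\big(|\lambda|^2\E|e_k|^2+s\big)\ge\E|e_k|^2+ps .
\]
Thus $\E|qx_k|^2\ge\E|e_k|^2\ge kps$, with $p>0$. In neither case is $u$ stabilizing.

\textbf{Riccati equations, (b)$\Rightarrow$(c).} Fact (F2) provides $P>0$ and $Z>0$. Eliminating $X$ from \eqref{are}, and absorbing $p$ into $A$ as one does with a discount factor, leaves
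\[
\Theta=\Ric\big(\Theta;\sqrt pA,\,B^L,\,(1-p)Z+pQ_\mu,\,R^L\big).
\]
The observability hypothesis of (F2) holds for this equation. For $p<1$ its state weight is positive definite, and for $p=1$ it is part of Assumption~\ref{ass}. So there is a solution $\Theta>0$, and its closed-loop matrix $\sqrt pF$ is stable. Define $X$ by the third equation of \eqref{are}.

\textbf{Sufficiency, (c)$\Rightarrow$(a).} Choose $H$ with $A-HC$ stable. The observer $o_{k+1}=Ao_k+Bu_k+H(y_k^L-Co_k)$, $o_0=0$, has an error that obeys a stable recursion driven by $\omega_k-Hv_k$. The conditional mean $z_k$ has no larger mean-square error. So $\Sigma_k$ is bounded, and so is $D_k$, by \eqref{D}.

Apply the stationary control, and put $g_k=F\tilde z_k+\nu_{k+1}$. By \eqref{parts} and \eqref{channel},
\[
\bar z_{k+1}=\big(A-B(K+\bar K)\big)\bar z_k,\qquad
\check z_{k+1}=(A-BK)\check z_k+\eta_{k+1}g_k,\qquad
\tilde z_{k+1}=(1-\eta_{k+1})g_k .
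\]
The vectors $\check z_k,\tilde z_k,\nu_{k+1}$ are centered, mutually orthogonal and jointly independent of $\eta_{k+1}$. Hence
\begin{equation}\label{lyap}
\begin{aligned}
\cov(\tilde z_{k+1})&=p\big(F\cov(\tilde z_k)F'+D_{k+1}\big),\\
\cov(\check z_{k+1})&=(A-BK)\cov(\check z_k)(A-BK)'+(1-p)\big(F\cov(\tilde z_k)F'+D_{k+1}\big).
\end{aligned}
\end{equation}
The matrix $\sqrt pF$ is stable by (c), and $A-BK$ and $A-B(K+\bar K)$ are stable by (F2). So $\bar z_k\to0$ and both covariances are bounded. Therefore $\E[x_k'x_k]=\bar z_k'\bar z_k+\tr\big(\cov(\check z_k)+\cov(\tilde z_k)+\Sigma_k\big)$ is bounded.

\textbf{Optimality.} The proof of \eqref{identity} does not use the terminal values in \eqref{riccati}, so \eqref{identity} holds for all $k$ with the constant matrices. For any stabilizing control $V_k$ is bounded, and summation gives
\[
J_\mu^\infty(u)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\big[\tr(Q_\mu\Sigma_k+\Theta D_{k+1})+\Delta_k\big].
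\]
The traces do not depend on $u$, every $\Delta_k$ is nonnegative, and the stationary control has $\Delta_k=0$.
\end{proof}

\begin{remark}
The equivalence of (a) and (c), with the optimal controllers, is Theorem~3 of \citet{Jia23}. The proof shows that it does not matter whether (a) is required for one initial distribution or for all, nor whether it refers to arbitrary controls or to linear stationary ones.

In the Gaussian case with $Q_v>0$, Assumption~\ref{ass} makes the Kalman covariance $\Sigma_k$ converge to some $\Sigma$ \citep[Chapter~4]{Anderson79}. Then \eqref{lyap} shows that $\E[x_k'x_k]$ converges under the stationary control. The optimal cost is then a limit, equal to $\tr\big(Q_\mu\Sigma+\Theta(A\Sigma A'+Q_\omega-\Sigma)\big)$.
\end{remark}

\begin{remark}\label{rem:eta}
In the Gaussian case, both theorems also hold if the controllers know only $\sigma(y^R_{0:k})$ and $\sigma(y^L_{0:k},y^R_{0:k})$, so that a lost packet cannot be told from a received zero. The local estimate is still the Kalman estimate, and the class of controls can only shrink. Two points need checking.

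First, \eqref{control} lies in the smaller class. Under this control, $z_k$ is Gaussian given $\eta_{0:k-1}$. So $\{z_k=0\}$ has conditional probability $0$ or $1$, and it belongs to $\FR_{k-1}$ up to a null set. On this event $\E[z_k\mid\FR_{k-1}]=0$ as well. Hence $\eta_k$ may be replaced by the indicator of $\{y_k^R\ne0\}$ in the recursion \eqref{channel} for $r_k$.

Second, in the necessity proof of Theorem~\ref{thm:finite}, use $u+td$ in place of $u+d$. For all but countably many real $t$, we have $z_k+t\delta_k\ne0$ almost surely at every $k$ with $\delta_k\ne0$. For such $t\ne0$ the new packets determine the old ones, so $u+td$ lies in the smaller class whenever $u$ does.
\end{remark}

\section{Examples}

\textbf{Example 1.} Take a scalar Gaussian model with $N=0$, $Q=G=0$ and
\[
A=B^L=B^R=C=R^L=R^R=\Sigma_{init}=Q_\omega=Q_v=1 .
\]
Only the control is penalized, so the optimal cost is $0$, in agreement with \eqref{value}. All Riccati matrices vanish and $\Sigma_0=1/2$. Formula (44)--(45) of \citet{Jia23} gives $Q_\omega\Sigma_0=1/2$, so it does need correction.

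\textbf{Example 2.} Take a two-dimensional state, scalar controls, $N=0$, $B=Q=I$, $G=R=0$ and $\mu>0$. Then $\Upsilon_0=\mu I>0$ and $\Lambda_0=\mu>0$, while $M_0=0$. Adding any constant to $u_0$ leaves $J_\mu$ unchanged. Thus the condition on $M_k$ implies the other two conditions in Theorem~\ref{thm:finite}, but does not follow from them.

\section{Conclusion}

For a fixed multiplier, identity \eqref{identity} proves optimality on both horizons. The existence conditions come from single-controller problems. On a finite horizon, Problem (FLQ) is uniquely solvable exactly when the matrices $M_k$ of the noise-free regulator are positive definite. On an infinite horizon, under Assumption~\ref{ass}, the state can be kept bounded in mean square exactly when $(A,B)$ and $(\sqrt pA,B^L)$ are stabilizable. Neither condition involves $\mu$, so each needs to be checked only once in a search for the multiplier.

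\end{document}
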